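# On the Optimality of the Regular Simplex for Margin Classifiers in an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hush and Scovel showed that a regular simplex is the best placement of $k$ points in a ball if every dichotomy is to have a large margin. We study how far this extends to ellipsoids of dimension at least $k-1$. There is a dimension-free threshold $A_*$ for the ratio of the longest axis to the shortest. Up to $A_*$, a regular simplex is optimal within the factor $k/(k-1)$, and we determine the VC dimension to within one. For every $A>A_*$ and all large $k$, we construct ellipsoids of axis ratio at most $A$ in which every regular simplex is beaten by a constant factor. We characterize $A_*$ through covariances of random signs and prove $1.658<A_*\le 2$; its exact value remains open. As $k\to\infty$, the largest gain over all ellipsoids tends to $\sqrt{\pi/2}$. Exact optimality depends on parity. In dimension $k-1$, it holds only for the ball when $k$ is even, and throughout a neighborhood of the ball, depending on $k$, when $k$ is odd.

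**Keywords:** margin, Vapnik-Chervonenkis dimension, regular simplex, ellipsoid, cut polytope

## 1. Introduction

Vapnik's bound on the VC dimension of margin classifiers describes the data by one number, the radius of an enclosing ball. Often more is known. A kernel, for example, can confine the data to an ellipsoid whose axes reflect its eigenvalues (Williamson, Smola, & Schölkopf, 2001). For the ball, the sharp bound is found by computing the margin of a regular simplex. We ask whether the same computation gives the sharp bound for an ellipsoid.

**Definition 1.** For $x=(x_1,\dots,x_k)$, let $\rho(x)$ be the minimum, over nonempty proper subsets $s$ of the indices, of the distance between $\operatorname{conv}\{x_i:i\in s\}$ and $\operatorname{conv}\{x_i:i\notin s\}$. Let $\mathcal E\subset\mathbb R^N$ be a centered ellipsoid with semi-axes $a_1\ge\dots\ge a_N>0$. Its *axis ratio* is $a_1/a_N$, and we write
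$$T_d=\sum_{j=1}^d a_j^{-2}.$$
For $2\le k\le N+1$, let $\rho_k(\mathcal E)$ be the maximum of $\rho(x)$ over $k$ points of $\mathcal E$. Let $\rho_k^{\rm reg}(\mathcal E)$ be the maximum over those that form a regular simplex. The *VC dimension* $V(\mathcal E,\rho)$ is the largest number of points of $\mathcal E$ with $\rho(x)\ge\rho$.

**Theorem 1** (Hush & Scovel, 2001). *If $\mathcal E$ is a ball, then $\rho_k(\mathcal E)=\rho_k^{\rm reg}(\mathcal E)$.*

This justifies Vapnik's bound $V\le\lceil 4r^2/\rho^2\rceil+1$ for a ball of radius $r$. The quantity $\rho(x)$ is also the width of the simplex, and in that language the problem for the ball goes back to Alexander (1977).

In an ellipsoid the best regular simplex has margin $(1+O(1/k))\,2/\sqrt{T_{k-1}}$. This suggests the bound $V\le d+1$, where $d$ is the least integer with $T_d\ge4/\rho^2$. In Section 3 we prove this bound up to a threshold axis ratio, and construct ellipsoids just beyond the threshold in which it fails by a constant factor. Section 4 finds the largest asymptotic gain in margin, and shows that a constant gain already occurs when the axes decay like a power. Section 5 treats exact optimality.

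The closest earlier work is of two kinds. Mendelson and Schechtman (2004) express shattering on a symmetric convex body as a factorization through $\ell_1^n$, and derive estimates that hold up to constant factors. Such estimates do not decide whether a regular simplex is optimal. Gibson, Saldanha and Tomei (2024) show that the condition $T_N=1$ yields cross polytopes inscribed in $\mathcal E$ and circumscribed about the unit sphere. This is a homogeneous counterpart of our Lemma 4. We must also control configurations that satisfy no tangency condition.

Our upper bound in Section 3 develops the averaging argument of Hush and Scovel, who credit its origin to Gurvits and to Bartlett and Shawe-Taylor. Their uniform distribution on balanced dichotomies is replaced by one adapted to the ellipsoid. Its construction uses signs of Gaussian variables, as in Goemans and Williamson (1995). For the relation between sign correlations and the cut polytope, see Huber and Marić (2017).

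## 2. Preparation

Throughout, $n=k-1$, $M=\operatorname{diag}(a_1^{-2},\dots,a_n^{-2})$ and $T=T_n=\operatorname{tr}M$. The letter $b$ denotes a vector of signs.

**Lemma 1.** *Neither $\rho_k(\mathcal E)$ nor $\rho_k^{\rm reg}(\mathcal E)$ changes when $\mathcal E$ is replaced by $\{y\in\mathbb R^n:y^\top My\le1\}$.*

**Proof:** The new ellipsoid is a section of $\mathcal E$. Conversely, any $k$ points of $\mathcal E$ lie in an $n$-dimensional affine section, which is contained in a translate of the parallel central section. By Cauchy's interlacing theorem, the $j$th semi-axis of that central section is at most $a_j$. So a congruent copy of the points lies in the new ellipsoid. $\square$

We therefore work in $\mathbb R^n$ unless stated otherwise. Affinely dependent points have $\rho(x)=0$ and can be ignored. The next formula is standard.

**Lemma 2.** *Let $v_i$ be the gradients of the barycentric coordinates of a simplex $x$ in $\mathbb R^n$. Then $\sum_i v_i=0$, $\sum_i x_iv_i^\top=I$, and*
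$$\frac2{\rho(x)}=\max_b\Big|\sum_i b_iv_i\Big|.$$

**Proof:** The barycentric coordinates satisfy $\sum_i\beta_i(y)=1$ and $\sum_i\beta_i(y)x_i=y$. Differentiating gives the two identities.

Call the maximum $L$. The function $\sum_i b_i\beta_i$ equals $b_i$ at $x_i$ and is $L$-Lipschitz, so $\rho(x)\ge2/L$. For the converse, choose a unit vector $w$ with $\sum_i|v_i\cdot w|=L$. The coefficients in $w=\sum_i(v_i\cdot w)x_i$ sum to zero. Hence $2w/L$ is a difference of convex combinations of two disjoint sets of vertices. $\square$

We will twice use the classical fact that every real symmetric matrix has constant diagonal in some orthonormal basis.

**Lemma 3.** *Let $\eta_k=1$ for even $k$, and $\eta_k=k/\sqrt{k^2-1}$ for odd $k$. Then*
$$\sqrt{\frac{k-1}{k}}\;\frac2{\sqrt T}\le\rho_k^{\rm reg}(\mathcal E)\le\eta_k\,\frac2{\sqrt T}.$$

**Proof:** A regular simplex with edge $\sqrt2\,\ell$ is congruent to $(\ell e_1,\dots,\ell e_k)$. Its margin is
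$$\ell\min_s\sqrt{\frac1{|s|}+\frac1{k-|s|}}=\frac{2\ell\eta_k}{\sqrt k}.$$
If its centroid is $z$, then $\sum_i(x_i-z)(x_i-z)^\top=\ell^2I$. When it lies in $\mathcal E$, this gives $\ell^2T\le\sum_i x_i^\top Mx_i\le k$, which proves the upper bound.

For the lower bound, take an orthonormal basis with $f_i^\top Mf_i=T/n$. By averaging over signs, we may orient the $f_i$ so that $f=\sum_i f_i$ satisfies $f^\top Mf\le T$. With $\ell^2=n/T$, the points
$$\ell f_1,\ \dots,\ \ell f_n,\ -\frac{\ell f}{1+\sqrt k}$$
lie in $\mathcal E$ and form a regular simplex with edge $\sqrt2\,\ell$. $\square$

**Lemma 4.** *Let $O$ be an orthogonal matrix of order $k$ such that $K=O^\top(M\oplus(-T))O$ has zero diagonal. Write its columns as $(o_i,\sigma_i)\in\mathbb R^n\times\mathbb R$. Then all $\sigma_i$ and all off-diagonal entries of $K$ are nonzero, and*
$$\rho_k(\mathcal E)\ge\frac{2}{\sqrt{T(1-g^2)}},\qquad g=\min_b\Big|\sum_i b_i\sigma_i^2\Big|.$$
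*Such an $O$ exists, so $\rho_k(\mathcal E)\ge2/\sqrt T$ for every ellipsoid.*

**Proof:** Existence holds because $M\oplus(-T)$ has trace zero. The equation $K_{ii}=0$ reads $o_i^\top Mo_i=T\sigma_i^2$. Hence $\sigma_i\ne0$, and $x_i=o_i/(\sqrt T\sigma_i)$ lies on the boundary of $\mathcal E$.

The functions $\beta_i(y)=\sigma_i(\sqrt T\,o_i\cdot y+\sigma_i)$ satisfy $\beta_i(x_j)=\delta_{ij}$. So $x$ is a simplex, with $v_i=\sqrt T\sigma_io_i$. Orthonormality of the columns gives
$$\Big|\sum_i b_iv_i\Big|^2=T\Big(1-\big(\textstyle\sum_i b_i\sigma_i^2\big)^2\Big),$$
and Lemma 2 applies. Finally, $K_{ij}=T\sigma_i\sigma_j(x_i^\top Mx_j-1)$, which is nonzero for distinct boundary points. $\square$

## 3. Statement and proof of the main theorem

**Definition 2.** A positive definite matrix $S$ is *binary* if $S=E(yy^\top)$ for a random vector whose coordinates satisfy $y_i=\pm\sqrt{S_{ii}}$. Let $A_*$ be the supremum of those $A\ge1$ for which every positive definite matrix, of any order, with condition number at most $A^2$ is binary.

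Equivalently, $S$ is binary when its correlation matrix $C_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ lies in the cut polytope $\operatorname{conv}\{bb^\top\}$. This polytope is closed, so the supremum is attained.

**Theorem 2.**

*(a) The threshold satisfies $\sqrt{\pi/(\pi-2)}\le A_*\le2$.*

*(b) If $\mathcal E$ has axis ratio at most $A_*$, then for $2\le k\le N+1$,*
$$\frac2{\sqrt T}\le\rho_k(\mathcal E)\le\frac{2\sqrt{T+a_1^{-2}}}{T}\le\frac{k}{k-1}\,\rho_k^{\rm reg}(\mathcal E).$$

*(c) For each $A>A_*$ there is a $c>1$ such that, for all sufficiently large $k$, some ellipsoid in $\mathbb R^{k-1}$ of axis ratio at most $A$ satisfies*
$$\rho_k(\mathcal E)\ge c\,\rho_k^{\rm reg}(\mathcal E).$$

For (a) we build random signs with a prescribed covariance. For (b) we average over random dichotomies whose covariance has the spectrum of $M$, with one eigenvalue repeated. A fixed point argument aligns that covariance with the data. For (c) we reverse this reasoning, and turn a covariance that signs cannot realize into a configuration with a large margin.

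**Proof of (a):** Consider the $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $-t$, where $1/3<t<1/2$. If it were binary, we would have
$$1\le E(y_1+y_2+y_3)^2=3-6t<1.$$
Its condition number $(1+t)/(1-2t)$ tends to $4$ as $t\downarrow1/3$. Hence $A_*\le2$.

Now let $\kappa=\pi/(\pi-2)$ and suppose $I\preceq S\preceq\kappa I$. Put $d_i=S_{ii}$ and $D=\operatorname{diag}(d_i)$, and let $C$ be the correlation matrix of $S$. Define
$$\Gamma_{ij}=\sin(\pi C_{ij}/2).$$
It suffices to prove $\Gamma\succeq0$. Indeed, a centered Gaussian vector $\xi$ with covariance $\Gamma$ satisfies Sheppard's formula
$$E(\operatorname{sign}\xi_i\,\operatorname{sign}\xi_j)=\frac2\pi\arcsin\Gamma_{ij}=C_{ij},$$
so we can take $y_i=\sqrt{d_i}\operatorname{sign}\xi_i$.

Write
$$D^{1/2}\Gamma D^{1/2}=\frac\pi2S-\Big(\frac\pi2-1\Big)D+R.$$
The matrix $R$ has zero diagonal. Since $|\sin u-u|\le|u|^3/6$ and $|C_{ij}|\le1$,
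$$|R_{ij}|\le\frac{\pi^3}{48}\,\frac{S_{ij}^2}{\sqrt{d_id_j}}.$$
The diagonal of $(S-I)(\kappa I-S)\succeq0$ gives
$$\sum_{j\ne i}S_{ij}^2\le(d_i-1)(\kappa-d_i).$$
Also $(d_i-1)/d_i\le1-1/\kappa=2/\pi$. By the arithmetic-geometric mean inequality, every vector $z$ therefore satisfies
$$|z^\top Rz|\le\frac{\pi^3}{48}\sum_i\frac{z_i^2}{d_i}\sum_{j\ne i}S_{ij}^2\le\frac{\pi^2}{24}\sum_i(\kappa-d_i)z_i^2.$$
On the other hand, $S\succeq I$ implies
$$\frac\pi2S-\Big(\frac\pi2-1\Big)D\succeq\Big(\frac\pi2-1\Big)(\kappa I-D).$$
Because $\pi^2/24<\pi/2-1$, we conclude that $\Gamma\succeq0$. $\square$

**Proof of (b):** The first inequality is Lemma 4. Put $\mu=a_1^{-2}$. The last inequality follows from $\mu\le T/(k-1)$ and Lemma 3. It remains to bound $\rho(x)$ for a simplex $x$ in $\mathcal E$.

For weights $\lambda\in[\mu,a_n^{-2}]^k$, define
$$\Lambda=\sum_i\lambda_i,\qquad z=\frac1\Lambda\sum_i\lambda_ix_i,\qquad W=\sum_i\lambda_i(x_i-z)(x_i-z)^\top.$$
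Let $Y$ be the $k\times k$ matrix with columns $\sqrt{\lambda_i}\,(x_i-z,1)$. It is invertible by affine independence, and $YY^\top=W\oplus\Lambda$. Set
$$O=(YY^\top)^{-1/2}Y,\qquad S=O^\top(M\oplus\mu)O.$$

The matrix $O$ is orthogonal and depends continuously on $\lambda$. So $\lambda\mapsto(S_{11},\dots,S_{kk})$ is a continuous map of the cube $[\mu,a_n^{-2}]^k$ into itself. By Brouwer's theorem we may choose $\lambda$ with $\lambda_i=S_{ii}$ for all $i$. Then $\Lambda=T+\mu$.

The condition number of $S$ is at most $A_*^2$. Hence there are random signs $b_i$ such that $y_i=\sqrt{\lambda_i}\,b_i$ satisfies $E(yy^\top)=S$. Write $Yy=(u,\tau)$, that is,
$$u=\sum_i\lambda_ib_i(x_i-z),\qquad\tau=\sum_i\lambda_ib_i.$$
The second moment matrix of $(u,\tau)$ is
$$YSY^\top=(W^{1/2}MW^{1/2})\oplus(\Lambda\mu).$$
Consequently,
$$E|u|^2=\operatorname{tr}(MW)\le\sum_i\lambda_ix_i^\top Mx_i\le\Lambda,\qquad E\tau^2=\Lambda\mu.\tag{1}$$

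The two classes determined by $b$ have total weights $(\Lambda\pm\tau)/2$. If both are nonempty, with weighted centroids $z_+$ and $z_-$, then
$$u=\frac{\Lambda^2-\tau^2}{2\Lambda}(z_+-z_-).$$
Therefore
$$|u|\ge\rho(x)\,\frac{\Lambda^2-\tau^2}{2\Lambda},$$
and this is trivially true when a class is empty. Taking expectations and using (1) gives
$$\sqrt{T+\mu}\ge E|u|\ge\rho(x)\,\frac{\Lambda-\mu}2=\rho(x)\,\frac T2.\qquad\square$$

The construction for (c) will be used again, so we state it separately.

**Lemma 5.** *Let $H$ and $C$ be positive definite matrices of order $m$, where $C$ has unit diagonal. Put*
$$\theta=\frac{\operatorname{tr}(HC)}{\max_b b^\top Hb},$$
*and suppose $M_0=H^{1/2}CH^{1/2}$ has condition number at most $A^2$. Then, as $k\to\infty$, there are ellipsoids in $\mathbb R^{k-1}$ of axis ratio at most $A$ with*
$$\rho_k(\mathcal E)\ge(\sqrt\theta-o(1))\,\frac2{\sqrt{T_{k-1}}}.$$

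**Proof:** The points $x_i=H^{-1/2}e_i$ satisfy $x_i^\top M_0x_i=1$. The vector $w_b=H^{1/2}b$ satisfies $w_b\cdot x_i=b_i$ and $|w_b|^2\le\operatorname{tr}M_0/\theta$.

Place $q=\lceil k/m\rceil$ copies of these points in orthogonal subspaces, and keep any $k$ of them. They lie in the ellipsoid defined by $M_0\oplus\dots\oplus M_0$. Adding the vectors $w_b$ from the different copies shows that their margin satisfies
$$4/\rho^2\le q\operatorname{tr}M_0/\theta.$$
For this ellipsoid, $T_{k-1}\ge q\operatorname{tr}M_0-m\|M_0\|$. By Lemma 1 we may retain only its $k-1$ longest axes. $\square$

**Proof of (c):** Choose a nonbinary matrix $S$ with condition number less than $A^2$. Let $D$ be its diagonal part and $C$ its correlation matrix. Since $C$ lies outside the cut polytope, there is a symmetric $Q$ with
$$\operatorname{tr}(QC)>\max_b b^\top Qb.$$
Put $H=D+\varepsilon Q$, which is positive definite for small $\varepsilon>0$. We have $\operatorname{tr}(DC)=b^\top Db$ for every $b$, so $\theta>1$. Moreover, $H^{1/2}CH^{1/2}\to S$ as $\varepsilon\to0$, so its condition number is below $A^2$ for small $\varepsilon$. Lemmas 5 and 3 give the claim for any $1<c<\sqrt\theta$. $\square$

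We can now locate the limit of Vapnik's bound.

**Corollary 1.** *Suppose $T_N\ge4/\rho^2$, and let $d$ be the least integer with $T_d\ge4/\rho^2$. If the axis ratio is at most $A_*$, then*
$$d\le V(\mathcal E,\rho)\le d+1.$$
*For every $A>A_*$ there is a $c'>1$ for which $V(\mathcal E,\rho)\ge c'd$ occurs with axis ratio at most $A$ and arbitrarily large $d$.*

**Proof:** For $d\ge2$, Lemma 4 gives $\rho_d(\mathcal E)\ge2/\sqrt{T_{d-1}}>\rho$. For $d=1$ the lower bound is trivial.

The upper bound is trivial if $d=N$. Otherwise, Theorem 2(b) gives
$$\frac4{\rho_{d+2}(\mathcal E)^2}\ge\frac{T_{d+1}^2}{T_{d+1}+a_1^{-2}}>T_{d+1}-a_1^{-2}\ge T_d\ge\frac4{\rho^2}.$$

For the last claim, take the ellipsoids in the proof of (c) and set $\rho=2c/\sqrt T$. Then $V\ge k$ for large $k$, while $d$ is the first index with $T_d\ge T/c^2$. Each summand of $T$ is at most $A^2T/(k-1)$. Hence
$$\frac{k-1}{c^2A^2}\le d\le k-\frac{(1-c^{-2})(k-1)}{A^2}.\qquad\square$$

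## 4. The size of the gain

We use the little Grothendieck inequality (Grothendieck, 1953; Nesterov, 1998). It states that for $H\succeq0$ and vectors $|u_i|\le1$,
$$\sum_{i,j}H_{ij}\,u_i\cdot u_j\le\frac\pi2\max_b b^\top Hb.\tag{2}$$
The upper bound below is a direct application of (2). The lower bound inserts Grothendieck's extremal example into Lemma 5.

**Theorem 3.** *Every ellipsoid satisfies, for $2\le k\le N+1$,*
$$\rho_k(\mathcal E)\le\sqrt{\frac\pi2}\,\frac2{\sqrt T}\le\sqrt{\frac\pi2\cdot\frac{k}{k-1}}\;\rho_k^{\rm reg}(\mathcal E).$$
*For each $\varepsilon>0$ there is an $A$ such that, for all large $k$, some ellipsoid in $\mathbb R^{k-1}$ of axis ratio at most $A$ has*
$$\rho_k(\mathcal E)\ge\big(\sqrt{\pi/2}-\varepsilon\big)\rho_k^{\rm reg}(\mathcal E).$$

**Proof:** For a simplex in $\mathcal E$, put $u_i=M^{1/2}x_i$. Lemma 2 gives $\sum_i u_iv_i^\top=M^{1/2}$. By (2),
$$T=\sum_{i,j}(v_i\cdot v_j)(u_i\cdot u_j)\le\frac\pi2\cdot\frac4{\rho(x)^2}.$$
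Together with Lemma 3, this proves the upper bounds.

Next let $u_1,\dots,u_m$ be independent uniform points on the unit sphere of $\mathbb R^r$, and let $H=C$ be their Gram matrix. Its rank is at most $r$, so $\operatorname{tr}(HC)\ge m^2/r$. By the law of large numbers, applied on finite nets of the sphere,
$$\frac1m\max_b\sqrt{b^\top Hb}=\max_{|w|=1}\frac1m\sum_i|u_i\cdot w|\longrightarrow E|u_1\cdot e_1|$$
almost surely as $m\to\infty$. The limit is $(1+o(1))\sqrt{2/(\pi r)}$ as $r\to\infty$. Thus $\theta$ can be made arbitrarily close to $\pi/2$. Mixing $H$ and $C$ with a small multiple of $I$ makes them positive definite, and Lemmas 5 and 3 finish the proof. $\square$

For axis ratio greater than two, there is an explicit construction.

**Example.** Take semi-axes $(A,1,1)$ with $A>2$. Let $\omega_1,\omega_2,\omega_3$ be planar unit vectors at angles of $120^\circ$. The points
$$x_j=(h,r\omega_j),\qquad h^2=\frac{A^2}{4A+1},\qquad r^2=\frac{4A}{4A+1},$$
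lie on the boundary. The values $(1,1,1)$ are interpolated by $w=(1/h,0)$, and the values $(1,1,-1)$ by $w=(1/(3h),-4\omega_3/(3r))$. The second vector is the longer. By symmetry, every sign pattern is interpolated by a vector with
$$|w|^2\le\frac{(4+1/A)^2}{9}=T_3-\frac29\Big(1-\frac2A\Big)^2.\tag{3}$$
Orthogonal copies of this triple therefore beat every regular simplex by an asymptotic factor of at least
$$\Big(1+\frac{2(A-2)^2}{(4A+1)^2}\Big)^{1/2}.$$

The same triples can be placed in ellipsoids with polynomially decaying axes.

**Corollary 2.** *Fix $\alpha>0$, and let $\mathcal E_k$ have semi-axes $a_j=j^{-\alpha}$ for $1\le j\le k$. Then*
$$\liminf_{k\to\infty}\ \rho_k(\mathcal E_k)/\rho_k^{\rm reg}(\mathcal E_k)>1.$$

**Proof:** Choose $0<\delta<1/3$ with $(1-2\delta)^{2\alpha}\ge0.98$ and $\delta^{2\alpha}\le0.98/25$. Form disjoint triples $i<j<l$ by joining each of the first $\lfloor\delta k\rfloor$ indices to two of the last $2\lfloor\delta k\rfloor$.

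The section belonging to such a triple contains the ellipsoid with semi-axes $(5a_l,a_l,a_l)$. By (3), it contains three points on which all signs are interpolated with squared norm at most
$$1.96\,a_l^{-2}\le a_j^{-2}+a_l^{-2}-0.02\,a_l^{-2}.$$
For each unused index $j$, take the point $a_je_j$, which needs squared norm $a_j^{-2}$.

Now $a_l^{-2}\ge0.98\,k^{2\alpha}$ and $T_k\le k^{2\alpha+1}$. The resulting $k$ points therefore satisfy $4/\rho^2\le(1-\delta/100)T_k$ for large $k$. Since $T_k/T_{k-1}\to1$, Lemma 3 gives the claim. $\square$

## 5. Exact optimality

Theorem 2(b) leaves a factor $k/(k-1)$. Whether it can be replaced by $1$ near the ball depends on the parity of $k$.

**Theorem 4.** *Let $\mathcal E$ be an ellipsoid of dimension at least $k-1$.*

*(a) For even $k$, $\rho_k(\mathcal E)=\rho_k^{\rm reg}(\mathcal E)$ if and only if $a_1=\dots=a_{k-1}$.*

*(b) For each odd $k\ge3$ there is an $\varepsilon_k>0$ such that $\rho_k(\mathcal E)=\rho_k^{\rm reg}(\mathcal E)$ whenever $a_1/a_{k-1}\le1+\varepsilon_k$.*

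**Proof of (a):** Sufficiency follows from Theorem 1 and Lemma 1. Suppose that $M$ is not scalar. By Lemmas 3 and 4, it is enough to find an $O$ with $g>0$.

Let $\mathcal Z$ be the set of orthogonal matrices allowed in Lemma 4. Under the variation $Oe^{t\Omega}$, with $\Omega$ skew-symmetric, the derivatives at $t=0$ are
$$\dot K_{ii}=-2\sum_jK_{ij}\Omega_{ij},\qquad\dot\sigma=-\Omega\sigma.$$
All off-diagonal $K_{ij}$ are nonzero, so the first derivative maps onto the vectors with sum zero. Since $\operatorname{tr}K=0$ always, $\mathcal Z$ is a smooth manifold. Its tangent space is given by
$$\sum_jK_{ij}\Omega_{ij}=0\quad\text{for all }i.\tag{4}$$

We show that no function $F_b=\sum_i b_i\sigma_i^2$ vanishes on a nonempty open subset of $\mathcal Z$. Their zero sets are then closed and nowhere dense. As there are finitely many, they cannot cover $\mathcal Z$, and the claim follows.

Suppose $F_b=0$ on such a subset. Then $s=\{i:b_i=1\}$ is nonempty and proper. At each point of the subset there are Lagrange multipliers $\ell_i$ with
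$$(b_i-b_j)\sigma_i\sigma_j=(\ell_i-\ell_j)K_{ij}.$$
It follows that $\ell_i$ is constant on $s$ and on $s^c$. Hence there is a number $\gamma$, depending continuously on $O$, such that $K_{ij}=-\gamma\sigma_i\sigma_j$ for $i\in s$ and $j\in s^c$. With $\nu=\gamma-T$, the matrix
$$G=K+\gamma\sigma\sigma^\top=O^\top(M\oplus\nu)O$$
is block diagonal, with blocks $G_s$ and $G_{s^c}$.

Since $G\sigma=\nu\sigma$, the restrictions $\sigma_s$ and $\sigma_{s^c}$ are eigenvectors of the two blocks with eigenvalue $\nu$. Thus $\nu$ is a multiple eigenvalue of $M\oplus\nu$, and so it is an eigenvalue of $M$. By continuity it is locally constant. Differentiating the vanishing off-diagonal block of $G$ now gives
$$G_sZ=ZG_{s^c}\tag{5}$$
whenever $Z$ is the $(s,s^c)$ block of a tangent vector $\Omega$.

Every $Z$ with $\sigma_s^\top Z\sigma_{s^c}=0$ occurs in this way. Indeed, its contributions to (4) sum to zero on $s$ and on $s^c$. They can therefore be cancelled by the diagonal blocks of $\Omega$, again because the off-diagonal $K_{ij}$ are nonzero.

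Take $Z=p\,\sigma_{s^c}^\top$, where $p$ is any eigenvector of $G_s$ orthogonal to $\sigma_s$. By (5), its eigenvalue is $\nu$. Hence $G_s=\nu I$, and likewise $G_{s^c}=\nu I$. This makes $M$ scalar, a contradiction. $\square$

**Proof of (b):** Write $k=2m+1$, and scale so that $a_1=1$. Then $M\succeq I$. Define
$$R(x)^2=\min_z\max_i(x_i-z)^\top M(x_i-z).$$
We must show that $\rho(x)/R(x)$ is maximized by a regular simplex.

By polar decomposition, every simplex is, after translation and scaling, of the form $Pt=(Pt_1,\dots,Pt_k)$. Here $t$ is a regular simplex on the unit sphere, and $P$ is positive definite with $\operatorname{tr}P^2=n$. Put $\Delta=P^2-I$. We first prove that, for some $c_k>0$,
$$\rho(Pt)^2\le\rho(t)^2(1-c_k\|\Delta\|).\tag{6}$$

For $|s|=m$, let $w_s$ be the unit vector along $\sum_{i\in s}t_i$. The centroids of the two classes of $t$ differ by $\rho(t)w_s$. Hence
$$\rho(Pt)^2\le\rho(t)^2\big(1+\min_s w_s^\top\Delta w_s\big).$$
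By symmetry, the average of $w_s^\top\Delta w_s$ is $\operatorname{tr}\Delta/n=0$. So (6) follows by compactness once we know that these numbers all vanish only when $\Delta=0$.

Suppose they all vanish, and put $Q_{ij}=t_i^\top\Delta t_j$. Then $\sum_{i,j\in s}Q_{ij}=0$ for $|s|=m$. Since $\sum_i t_i=0$, the same holds for $|s|=m+1$. Subtracting gives
$$Q_{ii}+2\sum_{j\in s}Q_{ij}=0\qquad(|s|=m,\ i\notin s).$$
Exchanging one element of $s$ shows that all off-diagonal entries of $Q$ have a common value $q$, and that $Q_{ii}=-2mq$. The sum over a set of size $m$ is then $-m(m+1)q$. Thus $q=0$ and $\Delta=0$, which proves (6).

Next we compare the radii. By the minimax theorem, $R(x)^2$ is the maximum of $\operatorname{tr}(MW)$ over the covariance matrices $W$ of probability distributions on the vertices of $x$. Let $W$ attain this maximum for $t$. When $M=I$, the uniform distribution is the only maximizer. By compactness, $W\to I/n$ as $M\to I$, uniformly in $t$.

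The quadratic form
$$\phi(P)=\operatorname{tr}(MPWP)-\operatorname{tr}(P^2)/n$$
therefore has coefficients tending to zero as $M\to I$. Our matrices $P$ are bounded and satisfy $\|P-I\|\le\|\Delta\|$. So for $M$ sufficiently close to $I$, and for all $P$ and $t$,
$$R(Pt)^2\ge1+\phi(P)\ge1+\phi(I)-c_k\|\Delta\|\ge R(t)^2(1-c_k\|\Delta\|).$$
The last step uses $1+\phi(I)=R(t)^2\ge1$. Comparison with (6) gives $\rho(Pt)/R(Pt)\le\rho(t)/R(t)$. $\square$

## 6. Epilogue

For even $k$, the exact theorem of Hush and Scovel extends to no other ellipsoid in $\mathbb R^{k-1}$. Its consequence for the VC dimension is more robust: it holds in every dimension up to axis ratio $A_*$, and under no larger bound on that ratio.

We have not determined $A_*$. Our obstruction is that three signs cannot sum to zero, and we conjecture that it is the first to appear, so that $A_*=2$. Equivalently, every positive definite matrix with condition number at most four would be binary. We also do not know whether $\varepsilon_k$ in Theorem 4(b) can be chosen independently of $k$.
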